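# Tight integrality gaps for frugal coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the frugal coverage problem, we choose some sets from a given collection and earn one unit for each covered element and one unit for each set left out. We ask how well the natural linear programming relaxation estimates the optimum. We prove that its integrality gap is exactly $7/8$, and that the only extremal instances are disjoint copies of the vertex cover instance of $K_4$. The best bound previously known to us was $0.828$. The proof is a deterministic greedy rounding that ends with a matching computation. It improves on the approximation ratio $75/86\approx0.872$ of Caragiannis, Kaklamanis, and Kyropoulou, and gives ratio $7/8-\epsilon$ in nearly linear time for every fixed $\epsilon>0$. We also consider the variant in which leaving out a set earns an integer price of at most $W$. For every $W\ge45$, we determine the gap exactly and show that a complete graph attains it. For $2\le W\le44$, we obtain only upper and lower bounds.

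## 1 Introduction

Many guarantees for set cover compare the size $\tau$ of a smallest cover with the value $\tau^*$ of a smallest fractional cover. The classical one is $\tau\le H_d\,\tau^*$ for sets of size at most $d$ [12]. Exact constants are harder to find: the sharp bound for $d=3$ was obtained only recently by Berger and Holzman [4].

*Frugal coverage* was introduced by Huang and Svitkina [11] in their study of donation center location. An instance has a universe $\mathcal U$ of $n$ elements and a collection $\mathcal C$ of $m$ sets, not necessarily distinct, whose union is $\mathcal U$. The profit of a subcollection is the number of elements it covers plus the number of sets it leaves out. Huang and Svitkina showed that the greedy algorithm is $0.731$-approximate. Caragiannis, Kaklamanis, and Kyropoulou [5] proved that its exact ratio is $18/23$ and that a corrective phase raises this to $54/67$. They reached $75/86$ with set packing and semi-local optimization.

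The linear programs in [5] describe the execution of an algorithm. The problem also has a relaxation of its own. Writing $x(u)=\sum_{S\ni u}x_S$, it is

$$\mathrm{LP}^*=\max_{x\in[0,1]^{\mathcal C}}\ \sum_{u\in\mathcal U}\min\{1,x(u)\}+\sum_{S\in\mathcal C}(1-x_S).\tag{1}$$

We ask for its *integrality gap*, the infimum of $\mathrm{OPT}/\mathrm{LP}^*$ over all instances. This question does not seem to have been considered. The closest result is due to Ageev and Sviridenko [1], who studied weighted MAX SAT with positive clauses and negative unit clauses. That problem is frugal coverage with arbitrary weights, and their rounding shows that the gap is at least $2(\sqrt2-1)\approx0.828$.

We prove that the gap is exactly $7/8$. Equivalently, every set system satisfies the sharp inequality

$$8\tau\le n+m+7\tau^*.\tag{2}$$

This resembles the bounds of Chvátal and McDiarmid [7] on $\tau$ in terms of $n$ and $m$. Those bounds assume that every element lies in a prescribed number of sets, whereas (2) needs no such assumption.

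We then let each set have an integer price of at most $W$, earned when the set is left out. For every $W\ge45$, we show that the gap is

$$\rho_W=\min_{k\ge1}\ \frac{k(k-1)+W(W+1)}{k(k-1+W)},\tag{3}$$

where $k$ ranges over the integers. This sequence starts at $\rho_1=7/8$ and decreases to the constant of Ageev and Sviridenko.

**The techniques used.** Caro and Tuza [6] bound the independence number of a uniform hypergraph by a sum of functions of the degrees. We use a fractional version of their recurrence. Its factor $d-(d-1)x$ also appears in the work of Anegg, Angelidakis, and Zenklusen [3] on hypergraph matching.

The Caro–Tuza bound alone falls short. If every set has four elements and every element lies in three sets, it certifies only $274/315<0.87$. We recover the difference by finishing the cover with a maximum matching, an idea of Goldschmidt, Hochbaum, and Yu [10].

For prices, we combine the independent rounding of [1] with the random-order proof of the Caro–Wei bound (see [2]). The two are joined by a threshold step modeled on the half-integrality of vertex cover [14].

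**The algorithms.** Algorithm $\mathcal A_r$ gives each set a *rate*, which depends on its fractional value and on its number of uncovered elements. It chooses sets greedily by rate and then computes one matching. Its ratio of $7/8$ exceeds $75/86$, the best published ratio that we know of, and it needs no local search.

We do not claim that $7/8$ is the limit against the integer optimum. Later packing algorithms such as Cygan's [8] may well take the scheme of [5] beyond it. Against $\mathrm{LP}^*$, no algorithm can do better.

Algorithm $\mathcal A_p$ handles prices. It treats the sets of value close to $1/2$ as the vertices of a graph and rounds the other sets independently.

**The analysis technique.** For $\mathcal A_r$, we define a potential that pays eight units for every chosen set and is initially at most the right-hand side of (2). For $\mathcal A_p$, we compare the expected profit with the relaxation term by term.

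**Outline.** Section 2 treats $\mathcal A_r$ and characterizes the extremal instances. Section 3 treats prices. Section 4 lists the questions that remain.

## 2 The LP-guided greedy algorithm

Suppose that $x(u)<1$ in (1). Raising the value of a set that contains $u$ by $1-x(u)$ keeps $x$ in $[0,1]^{\mathcal C}$ and does not decrease the objective. It also keeps an integral $x$ integral. Hence

$$\mathrm{OPT}=n+m-\tau\qquad\text{and}\qquad\mathrm{LP}^*=n+m-\tau^*,$$

and $\mathrm{OPT}\ge\frac78\mathrm{LP}^*$ is equivalent to (2). A *fractional cover* is a vector $x\in[0,1]^{\mathcal C}$ with $x(u)\ge1$ for all $u$.

Write $a_+=\max\{a,0\}$. For a number $x\in[0,1]$, define the *rates* $r_d=r_d(x)$ and the *loads* $h_d=h_d(x)$ by

$$h_d=x\sum_{j=1}^d r_j,\qquad r_1=7,\qquad r_d=\min\left\{\frac53,\ \frac{(8-d-h_{d-1})_+}{d-(d-1)x}\right\}\quad\text{for }d\ge2.\tag{4}$$

In particular, $h_0=0$. We call the pair $(d,x)$ *eligible* if $d\ge3$, or if $d=2$ and $x>1/2$.

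The algorithm receives a fractional cover $x$. At any time, $R$ denotes the set of uncovered elements and $d_S=|S\cap R|$. A set $S$ is eligible if $(d_S,x_S)$ is, and its rate is $r_{d_S}(x_S)$.

> $\mathcal A_r(\mathcal U,\mathcal C,x)$:
>
> **Greedy phase:** While some set is eligible, choose an eligible set of minimum rate.
>
> **Matching phase:** Let $G$ be the graph on $R$ whose edges are the pairs $S\cap R$ with $d_S=2$. Choose the sets of a maximum matching of $G$, and one more set for each unmatched element.

### 2.1 The potential lemma

We first record the properties of the rates that the greedy phase needs.

**Lemma 1** *For every $x\in[0,1]$, we have $5/3\ge r_2\ge r_3\ge\dots\ge0$, and $r_2=5/3$ if $x\le1/2$. If $(d,x)$ is eligible, then*

$$d+h_d+d(1-x)r_d\ge8.\tag{5}$$

**Proof.** The numerator of the fraction in (4) is nonincreasing in $d$. The denominator equals $x+d(1-x)$, so it is nondecreasing and at least $1$. This gives the monotonicity.

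For $d=2$, the fraction is $(6-7x)_+/(2-x)$, which is at least $5/3$ exactly when $x\le1/2$. For $d\ge3$, it is at most $(5-7x)_+/(3-2x)\le5/3$. Thus $r_d$ equals the fraction whenever $(d,x)$ is eligible. In that case $(x+d(1-x))r_d\ge8-d-h_{d-1}$, which is (5). ■

The potential is

$$\Psi=|R|+\sum_{S\in\mathcal C}h_{d_S}(x_S).$$

**Lemma 2** *The cover $A$ computed by $\mathcal A_r$ satisfies $8|A|\le n+\sum_{S\in\mathcal C}h_{|S|}(x_S)$.*

**Proof.** The right-hand side is the initial value of $\Psi$. We show that each greedy step decreases $\Psi$ by at least $8$, and that the remaining potential pays for the matching phase.

Suppose that the greedy phase chooses a set $S$ with $d_S=d$ and rate $r\le5/3$. Every set $T$ that meets $R$ has rate at least $r$. For eligible sets this is the greedy rule, and the others have rate $7$ or $5/3$. If $T$ loses $t$ uncovered elements in this step, then its load drops by at least $t\,x_Tr$, because rates are nonincreasing in $d$. The loads of the sets other than $S$ therefore drop in total by at least

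$$r\sum_{u\in S\cap R}(x(u)-x_S)\ge d(1-x_S)r.$$

In addition, $|R|$ drops by $d$ and the load $h_d(x_S)$ of $S$ disappears. By (5), the total decrease is at least $8$.

When the greedy phase ends, every set has $d_S\le2$. Its load is $7x_S$ if $d_S=1$ and $\frac{26}3x_S$ if $d_S=2$. The matching phase chooses at most $|R|-\nu$ sets, where $\nu$ is the matching number of $G$. By the Tutte–Berge formula [13], there is a set $X\subseteq R$ such that

$$|R|-\nu=\sum_K\lceil|K|/2\rceil,$$

where $K$ ranges over the components of $G-X$.

Put $y_u=0$ on $X$, $y_u=7$ on the singleton components, and $y_u=13/3$ on the other components. An edge of $G$ either meets $X$ or lies inside a component with at least two vertices. Hence the load of every set $S$ is at least $x_S\sum_{u\in S\cap R}y_u$. Since $x$ is a fractional cover,

$$\Psi\ge|R|+\sum_{u\in R}y_u\,x(u)\ge\sum_{u\in R}(1+y_u).$$

A singleton component contributes $8$ to the last sum. Any other component $K$ contributes $\frac{16}3|K|\ge8\lceil|K|/2\rceil$. Thus $\Psi\ge8(|R|-\nu)$. ■

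It remains to bound the loads.

**Lemma 3** *For all $x\in[0,1]$ and $d\ge0$, we have $h_d(x)\le1+7x$. Equality is possible only if $x=1/2$ and $d\ge3$.*

**Proof.** Let $\sigma_d=1+7x-h_d$. Then $\sigma_0>0$, $\sigma_1=1$, and $\sigma_2\ge1-5x/3$. If $x=1$, then $r_d=0$ for all $d\ge2$ and we are done. So assume $x<1$. For $d\ge2$, put

$$B_d=d(1-x)\sigma_{d-1}-x(7-d-7x).$$

Since $8-d-h_{d-1}=7-d-7x+\sigma_{d-1}$, definition (4) gives

$$\sigma_d=\sigma_{d-1}-xr_d\ge\min\left\{\sigma_{d-1},\ \frac{B_d}{d-(d-1)x}\right\}.$$

In particular, $\sigma_d\ge\min\{\sigma_{d-1},B_d/d\}$ whenever $B_d\ge0$.

For $d=2$, we have $B_2=2-7x+7x^2>0$, so $\sigma_2>0$. For $d=3$,

$$B_3\ge(1-x)(3-5x)-x(4-7x)=3(1-2x)^2.$$

Hence $\sigma_3\ge\min\{\sigma_2,(1-2x)^2\}$, which is nonnegative, and positive unless $x=1/2$.

Now let $d\ge4$. If $d+7x\ge7$, then $B_d\ge d(1-x)\sigma_{d-1}$, so the step from $d-1$ to $d$ preserves both nonnegativity and positivity. Three cases remain. In each of them $x<3/7$, so $\sigma_2\ge1-2x\ge(1-2x)^2$ and therefore $\sigma_3\ge(1-2x)^2$.

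*Case $d=4$, $x<3/7$.* We have
$$B_4\ge\tfrac{16}7(1-2x)^2-x(3-7x)=\tfrac17(113x^2-85x+16).$$
The quadratic in parentheses has discriminant $-7$, so $\sigma_4>0$.

*Case $d=5$, $x<2/7$.* Here $\sigma_3\ge9/49$. Since $x(3-7x)\le9/28$, we get $B_4\ge\frac{20}7\cdot\frac9{49}-\frac9{28}>\frac15$, and so $\sigma_4>1/20$. Since $x(2-7x)\le1/7$, we get $B_5>\frac{25}7\cdot\frac1{20}-\frac17=\frac1{28}$. Thus $\sigma_5>1/140$.

*Case $d=6$, $x<1/7$.* The previous case gives $\sigma_5>1/140$. Since $x(1-7x)\le1/28$, we get $B_6>\frac{36}7\cdot\frac1{140}-\frac1{28}>0$. Thus $\sigma_6>0$. ■

**Theorem 4** *Given a fractional cover $x$, algorithm $\mathcal A_r$ computes a cover $A$ with*

$$8|A|\le n+m+7\sum_{S\in\mathcal C}x_S.$$

*In particular, (2) holds, and a solution of profit at least $\frac78\mathrm{LP}^*$ can be computed in deterministic polynomial time.*

**Proof.** The inequality follows from Lemmas 2 and 3. If $x$ is optimal, the profit is $n+m-|A|\ge\frac78(n+m-\tau^*)$. ■

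The theorem does not require $x$ to be optimal, and this leads to a fast algorithm. Let $N=n+m+\sum_S|S|$.

**Corollary 5** *For every $\epsilon\in(0,1)$, a solution of profit at least $(7/8-\epsilon)\mathrm{LP}^*$ can be computed with $O(\epsilon^{-2}N\log N)$ arithmetic operations.*

**Proof.** Let $\eta=\epsilon/2$. Young's algorithm [15] finds a fractional cover of value at most $(1+\eta)\tau^*$ in time $O(\eta^{-2}N\log N)$. Since $r_d=0$ for $d\ge8$, each rate is computed in constant time. With a priority queue, the greedy phase therefore takes time $O(N\log N)$. The algorithm of Duan and Pettie [9] finds a matching of size at least $(1-\eta)\nu$ in time $O(N\eta^{-1}\log\eta^{-1})$, and we use it in the matching phase.

The two approximations lower the guaranteed profit by at most $\frac78\eta\tau^*+\eta\nu\le\epsilon n$. Finally, $n\le\mathrm{LP}^*$. ■

For $\epsilon<1/344$, this ratio is larger than $75/86$.

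### 2.2 The upper bound

The *instance of a graph* has one element for each edge and one set for each vertex, consisting of the edges at that vertex. For $K_4$, we have $n=6$, $m=4$, $\tau=3$, and $\tau^*=2$. Hence $\mathrm{OPT}=7$ and $\mathrm{LP}^*=8$. This is essentially the only tight example.

**Theorem 6** *The integrality gap of frugal coverage is exactly $7/8$. An instance attains it if and only if it is the instance of a disjoint union of copies of $K_4$.*

**Proof.** Theorem 4 and the example give the value of the gap, and disjoint copies of the example have the same ratio.

Conversely, suppose that equality holds in (2), and let $x$ be an optimal fractional cover. By Lemmas 2 and 3, $x_S=1/2$ for all $S$. Thus every element lies in at least two sets, $\tau^*=m/2$, and $m-\tau=(7m-2n)/16$.

For each element, select two sets that contain it and join them by an edge. This gives a multigraph $F$ on $\mathcal C$ with $n$ edges. The complement of any independent set of $F$ is a cover. Let $a_S$ be the degree of $S$ in $F$, and let $b_S\le a_S$ be its number of neighbors. The Caro–Wei bound [2] on the independence number $\alpha(F)$ gives

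$$m-\tau\ge\alpha(F)\ge\sum_S\frac1{b_S+1}\ge\sum_S\frac1{a_S+1}\ge\sum_S\frac{7-a_S}{16}=\frac{7m-2n}{16}.$$

The last inequality is $(a_S-3)^2\ge0$, applied to each term. Equality holds throughout, so $F$ is simple and cubic, and $\alpha(F)=m/4$. By the equality case of Turán's theorem, $F$ is a disjoint union of copies of $K_4$.

This conclusion holds for every selection. If some element belonged to three sets, changing its selected pair would give a multigraph that is not cubic. Hence every element lies in exactly two sets, and the instance is that of $F$. ■

## 3 Adding prices

We now let each set $S$ have a price $c_S\in\{1,\dots,W\}$, which is earned if $S$ is left out. Each covered element still earns one unit. The objective of the relaxation becomes

$$\mathrm{LP}(x)=\sum_{u\in\mathcal U}\min\{1,x(u)\}+\sum_{S\in\mathcal C}c_S(1-x_S).$$

An optimal $x$ need no longer be a fractional cover. Let $g(W)$ denote the integrality gap over these instances. Theorem 6 says that $g(1)=\rho_1$.

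### 3.1 The rounding lemma

We begin with the numbers defined in (3).

**Lemma 7** *The sequence $\rho_W$ is decreasing and tends to $2(\sqrt2-1)$. Moreover, $\rho_{45}<0.83$.*

**Proof.** The fraction in (3) tends to $1$ as $k$ grows, and it is below $1$ exactly when $k>W+1$. So the minimum is attained at some $k\ge3$. Fix this $k$ and write $\rho=\rho_W$. We have $\rho\ge4/5$, because

$$5\big(k(k-1)+W(W+1)\big)-4k(k-1+W)=(k-2W)(k-2W-1)+W^2+3W\ge0.$$

Define $Q(j,w)=(1-\rho)j(j-1)+w(w+1)-\rho jw$ and $D=\rho^2+4\rho-4$. Then

$$0=4Q(k,W)=(2W+1-\rho k)^2-Dk^2+(6\rho-4)k-1.$$

It follows that $Dk\ge6\rho-13/3>0$. Thus $D>0$, which means that $\rho>2(\sqrt2-1)>0.828$. Substituting this bound, we get $Dk>0.63>(1-\rho)(8-6\rho)$.

Let $t\in\{2,3\}$ be random with mean $2/\rho$, so that $\mathbb E[t(t-1)]=8/\rho-6$. Since $Q(k,W)=0$,

$$Q(k+t,W+1)=(1-\rho)\big(2kt+t(t-1)\big)-\rho k+(W+1)(2-\rho t).$$

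The expectation of the right-hand side is $\big((1-\rho)(8-6\rho)-Dk\big)/\rho<0$. Hence $Q(k+t,W+1)<0$ for some $t$, which means that $\rho_{W+1}<\rho$.

For $k=\lceil(1+\sqrt2)W\rceil$, the fraction in (3) tends to $2(\sqrt2-1)$, which gives the limit. For $W=45$ and $k=110$, it equals $703/847<0.83$. ■

The next lemma handles the sets of value $1/2$. For a vertex set $I$, let $e(I)$ be the number of edges inside $I$, and let $\mu(I)=\sum_{v\in I}\mu_v$.

**Lemma 8** *Let $(V,E)$ be a loopless multigraph with real, possibly negative, prices $\mu_v\le W$, and let $0\le\rho\le\rho_W$. Order $V$ uniformly at random, let $J_v$ be the number of edges from $v$ to earlier vertices, and put $I=\{v:J_v<\mu_v\}$. Then*

$$\mathbb E\big[\mu(I)+|E|-e(I)\big]\ge\rho\big(|E|+\mu(V)/2\big).$$

**Proof.** Counting each edge inside $I$ at its later endpoint gives $\mu(I)-e(I)\ge\sum_v(\mu_v-J_v)_+$.

Generate the order from independent uniform times in $[0,1]$. Fix a vertex $v$ of degree $k-1$, and condition on its time $t$. A neighbor joined to $v$ by $q$ edges contributes $qZ$ to $J_v$, where $Z$ is a Bernoulli variable with mean $t$. These variables are independent. By Jensen's inequality, replacing $qZ$ with a sum of $q$ independent copies of $Z$ does not increase $\mathbb E(\mu_v-J_v)_+$. After all replacements, $J_v$ is binomial given $t$, and hence uniform on $\{0,\dots,k-1\}$ once we average over $t$.

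It therefore suffices to prove, for all $\mu\le W$, that

$$\frac1k\sum_{j=0}^{k-1}(\mu-j)_++(1-\rho)\frac{k-1}2\ge\frac{\rho\mu}2,\tag{6}$$

since the lemma then follows by summing over $v$.

Inequality (6) is clear for $\mu\le0$. Both sides are affine in $\mu$ between consecutive integers, so we may assume that $\mu\in\{1,\dots,W\}$. If $\mu\ge k$, the first term is $\mu-(k-1)/2\ge\mu/2$. Otherwise it is $\mu(\mu+1)/(2k)$, and (6) becomes

$$k(k-1)+\mu(\mu+1)\ge\rho\,k(k-1+\mu).$$

This holds because $\rho\le\rho_W\le\rho_\mu$, by Lemma 7. ■

For the rest of this subsection, let $\rho=\min\{\rho_W,0.83\}$ and $\delta=0.06$. Given $x\in[0,1]^{\mathcal C}$, call a set $S$ *central* if $|x_S-1/2|<\delta$.

> $\mathcal A_p(\mathcal U,\mathcal C,c,x)$:
>
> **Threshold phase:** Draw $\theta$ uniformly from $[0,\delta]$. For a central set $S$, put $x'_S=1/2$ if $|x_S-1/2|\le\theta$, and otherwise let $x'_S$ be the nearer of $1/2-\delta$ and $1/2+\delta$. For all other sets, put $x'_S=x_S$. Let $V=\{S:x'_S=1/2\}$.
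>
> **Independent phase:** Leave out each $S\notin V$ independently with probability $\rho(1-x'_S)$, and choose it otherwise.
>
> **Graph phase:** Start with $\mu_S=c_S$ for $S\in V$. For each uncovered element that lies in exactly one set $S\in V$, decrease $\mu_S$ by one. For each uncovered element that lies in at least two sets of $V$, join two of them by an edge. Compute $I$ as in Lemma 8 and choose the sets of $V\setminus I$.

Observe that $\mathbb E\,x'_S=x_S$ for every $S$. Put $p_S=\rho(1-x'_S)$ for all sets, including those of $V$. Define the *loss* of an element $u$ by

$$\ell_u=\begin{cases}\prod_{S\ni u}p_S&\text{if at most one set of }V\text{ contains }u,\\[2pt](1-\rho)\prod_{S\ni u,\ S\notin V}p_S&\text{otherwise.}\end{cases}$$

**Lemma 9** *Every element $u$ satisfies $\mathbb E_\theta\,\ell_u\le1-\rho z$, where $z=\min\{1,x(u)\}$.*

**Proof.** We use $0.828<\rho\le0.83$ and $1-\rho\ge0.17$ throughout. We also use

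$$\rho^2(1/4-\delta^2)\le0.6889\cdot0.2464<0.17.\tag{7}$$

We distinguish cases by the number of central sets that contain $u$.

*At most one central set.* Let $k$ be the number of all sets that contain $u$. At most one factor of $\ell_u$ is random, so $\mathbb E\,\ell_u=\rho^k\prod_{S\ni u}(1-x_S)$.

Suppose that $k\ne2$. By the AM–GM inequality, $\mathbb E\,\ell_u\le\rho^k(1-z/k)^k$. This bound is convex in $z$, so it suffices to compare it with $1-\rho z$ at $z=0$, which is trivial, and at $z=1$. There it is $0$ for $k=1$, below $0.1695$ for $k=3$, below $0.151$ for $k=4$, and below $0.83^5/e<0.145$ for $k\ge5$.

Suppose that $k=2$. Let the two values be $a$ and $b$, with $|b-1/2|\ge\delta$. The quantity $\rho^2(1-a)(1-b)$ is affine and nonincreasing in $a$, so it suffices to check $a=0$ and $a=1-b$. The first case is $\rho^2(1-b)\le1-\rho b$, which is clear. The second follows from (7).

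*At least three central sets.* If two of them belong to $V$, then $\ell_u\le1-\rho$. Otherwise $\ell_u\le(0.83\cdot0.56)^3<1-\rho$.

*Exactly two central sets $S$ and $T$.* Put $t=(1-x_S-x_T)_+\le0.12$ and $t'=(1-x'_S-x'_T)_+$. For fixed $\theta$, the threshold phase applies the same odd nondecreasing map to $x_S-1/2$ and to $x_T-1/2$. Hence $x_S+x_T\ge1$ implies $x'_S+x'_T\ge1$, and likewise for "$\le$". It follows that $\mathbb E\,t'=t$.

Write $\ell_u=\pi q$. Here $\pi$ is the product of $p_{S'}$ over the other sets $S'\ni u$, which does not depend on $\theta$. The factor $q$ is $1-\rho$ if $S,T\in V$, and $p_Sp_T$ otherwise. We claim that $q\le1-\rho+0.39t'$.

- If $t'=0$, then either $q=1-\rho$ or $q\le\rho^2(1/4-\delta^2)$, and (7) applies.
- If $t'=\delta$, then $q\le0.6889\cdot0.28<0.17+0.39\cdot0.06$.
- If $t'=2\delta$, then $q\le0.6889\cdot0.3136<0.17+0.39\cdot0.12$.

Thus $\mathbb E\,\ell_u\le\pi(1-\rho+0.39t)$.

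Let $s=\min\{t,\ x(u)-x_S-x_T\}$, so that $1-\rho z=1-\rho+\rho(t-s)$. Since $0.39\pi\le\rho$, it suffices to show that $\pi(1-\rho+0.39s)\le1-\rho$. This is clear if $s=0$. If $s>0$, then $u$ lies in another set, and

$$\pi\le\rho\prod_{S'}(1-x_{S'})\le\frac{\rho}{1+s}.$$

Using $0.39\le2.3(1-\rho)$ and $s\le0.12$, we obtain

$$\pi(1-\rho+0.39s)\le(1-\rho)\cdot0.83\cdot\frac{1+2.3s}{1+s}<1-\rho.\qquad■$$

**Theorem 10** *For every integer $W\ge1$, every instance with prices at most $W$, and every $x\in[0,1]^{\mathcal C}$, the expected profit of $\mathcal A_p$ is at least $\min\{\rho_W,0.83\}\cdot\mathrm{LP}(x)$.*

**Proof.** Condition on the first two phases. Let $P$ be the number of elements covered so far plus the total price of the sets outside $V$ that were left out. Let $n_1$ be the number of uncovered elements that lie in exactly one set of $V$, and let $E$ be the edge set built in the graph phase.

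The final profit is at least $P+n_1+\mu(I)+|E|-e(I)$, and $\mu(V)=\sum_{S\in V}c_S-n_1$. By Lemma 8, the conditional expectation of the profit is at least

$$P+\Big(1-\frac\rho2\Big)n_1+\rho|E|+\frac\rho2\sum_{S\in V}c_S.$$

Averaging this expression over the independent phase gives exactly

$$\sum_{u\in\mathcal U}(1-\ell_u)+\rho\sum_{S\in\mathcal C}c_S(1-x'_S).$$

Finally, we average over $\theta$ and use Lemma 9 together with $\mathbb E\,x'_S=x_S$. ■

### 3.2 The upper bound

Consider the instance of $K_k$ with all prices equal to $W$. Leaving out $j$ sets gives profit

$$\binom k2+Wj-\binom j2\le\binom k2+\frac{W(W+1)}2.$$

The vector with all entries $1/2$ has value $\binom k2+Wk/2$. The quotient of these two quantities is the fraction in (3), so $g(W)\le\rho_W$ for every $W$. Together with Lemma 7 and Theorems 6 and 10, this proves the following.

**Theorem 11** *For $W=1$ and for every integer $W\ge45$, we have $g(W)=\rho_W$, and the gap is attained by a complete graph with equal prices. For every $W$, we have $\min\{\rho_W,0.83\}\le g(W)\le\rho_W$.*

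## 4 Open problems

We have not determined $g(W)$ for $2\le W\le44$. We conjecture that it equals $\rho_W$ there as well, starting with $g(2)=6/7$. The main obstacle is an element that lies in three sets of value $1/3$. The matching phase of $\mathcal A_r$ compensates for such elements, but we know no analogue of it for larger prices.

It would also be interesting to find the gap of relaxation (1) once the constraints that exclude small complete graphs are added. Theorem 6 shows that such constraints cut off every extremal instance.
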